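\documentclass{amsart}
\usepackage{amsthm,amssymb,mathtools}
\usepackage[shortlabels]{enumitem}
\usepackage[left=2.5cm,right=2.5cm,top=2.5cm,bottom=3.5cm,a4paper]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\DeclarePairedDelimiter{\ceil}{\lceil}{\rceil}
\DeclareMathOperator{\dom}{dom}
\newcommand{\N}{\mathbb{N}}

\begin{document}

\title[A short proof of quantitative results on Moudafi's algorithm]{A short proof of quantitative results on Moudafi's algorithm for differences of monotone operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short, elementary proof of N. Pischke's rates of metastability for A. Moudafi's algorithm for zeros of differences of maximally monotone operators. The proof compares the iterates with one suitably chosen iterate and uses no compactness. It shows that the very same bounds are full rates of convergence. We also obtain a closed-form rate of convergence which holds in every real Hilbert space, without any assumption of metric regularity or of continuity.
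\end{abstract}

\maketitle

\section{Introduction}
Let $T$ and $S$ be maximally monotone operators on a real Hilbert space $X$. The zeros of $T-S$ form the set
\[
\Gamma:=\{x\in X\mid Tx\cap Sx\neq\emptyset\},
\]
which, for subdifferentials, is the set of critical points of a difference of convex functions. To approach this set, Moudafi \cite{Mou2015} proposed the iteration
\begin{equation}\label{eq:alg}
x_{n+1}=J^S_{\mu_n}(x_n+\mu_nT_{\lambda_n}x_n),\qquad \lambda_n,\mu_n>0.
\end{equation}
Here $J^S_\mu=(Id+\mu S)^{-1}$ denotes the resolvent and $T_\lambda=(Id-J^T_\lambda)/\lambda$ the Yosida approximate. We quote his convergence theorem as it is formulated in \cite{Pis2023}.

\begin{theorem}[\cite{Mou2015}]\label{thm:moudafi}
Suppose that $\dim X<\infty$, $\Gamma\neq\emptyset$ and $\dom S\subseteq\dom T$, and that $T$ maps bounded sets to bounded sets. If
\[
\lambda_n\to0,\qquad\sum_{n=0}^\infty\frac{\mu_n}{\lambda_n}<\infty\qquad\text{and}\qquad\frac{\norm{x_n-x_{n+1}}}{\mu_n}\to0,
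\]
then $(x_n)$ has a limit, and this limit lies in $\Gamma$.
\end{theorem}

Using methods of proof mining (see \cite{Koh2008}), Pischke \cite{Pis2023} made this result quantitative for uniformly continuous $T$. His main theorem, \cite[Theorem 2.12]{Pis2023},\footnote{Results of \cite{Pis2023} and \cite{PS2010} are numbered as in the arXiv versions.} gives a rate of metastability in the sense of Tao \cite{Tao2008}, that is, an explicit $\Psi$ with
\[
\forall k\in\N\ \forall g:\N\to\N\ \exists N\leq\Psi(k,g)\ \forall i,j\in[N;N+g(N)]\left(\norm{x_i-x_j}\leq\frac1{k+1}\right),
\]
where $[n;n']:=\{n,\dots,n'\}$. It also gives a second bound $\Psi'$ for which these $x_i$ are, in addition, approximate solutions. A rate of convergence is obtained in \cite[Theorem 3.6]{Pis2023} from a further hypothesis, namely a modulus of regularity in the sense of Kohlenbach, L\'opez-Acedo and Nicolae \cite{KLAN2019}.

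The only earlier proof of the main theorem that we know of is the original one. In seven lemmas it constructs moduli of uniform closedness, a modulus of uniform quasi-Fej\'er monotonicity and a $\liminf$-bound. These are combined with a modulus of total boundedness by means of a general theorem of Kohlenbach, Leu\c{s}tean and Nicolae \cite[Theorem 6.4]{KLN2018}, whose proof has to be inspected to obtain $\Psi'$.

In this paper, we derive both claims, with the same bounds, from two short lemmas which use only basic properties of resolvents. The hypotheses imply $\sum_n\mu_n<\infty$. At any index $m$ with $\norm{x_m-x_{m+1}}\leq\mu_m$, the iteration itself supplies an element of $Sx_{m+1}$ of controlled norm, and this keeps all later iterates within a fixed multiple of $\sum_{n\geq m}\mu_n$ of $x_{m+1}$. So there is no need to search for an approximate cluster point. It follows that $\Psi$ and $\Psi'$ are rates of convergence (Theorem \ref{thm:main}). In Section \ref{sec:rates}, the same estimate removes the regularity hypothesis from \cite[Theorem 3.6]{Pis2023} and the finite dimensionality from Theorem \ref{thm:moudafi}.

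The underlying resolvent estimate is classical in the theory of nonlinear semigroups \cite{CL1971,Kob1975}. It is the base case of Kobayashi's inequality, see the proof of \cite[Proposition 14]{PS2010}. It is also known that the proximal point algorithm converges strongly when its step sizes are summable (cf.\ \cite{Gul1991}). Our contribution is to apply this estimate to \eqref{eq:alg}, centered at the iterate $x_{m+1}$. For the approximate solutions we borrow two ideas from \cite[Lemmas 2.6 and 2.11]{Pis2023}: the use of $T_{\lambda_m}x_m$ as a witness, and its reuse at nearby points. No result of \cite{KLN2018,KLAN2019,Pis2023} is assumed.

\section{Summable step sizes, uniform continuity and rates of metastability}\label{sec:meta}
For $x\in\dom T$, let $T^\circ x$ be the element of $Tx$ of least norm. Resolvents of maximally monotone operators are everywhere defined and nonexpansive, and
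\begin{equation}\label{eq:yosida}
T_\lambda x\in T(x-\lambda T_\lambda x)\quad(x\in X),\qquad\norm{T_\lambda x}\leq\norm{T^\circ x}\quad(x\in\dom T),
\end{equation}
see \cite[Theorem 2 and Proposition 9]{PS2010}. If $v\in Sp$, then $p=J^S_\mu(p+\mu v)$, and nonexpansivity gives
\begin{equation}\label{eq:res}
\norm{J^S_\mu(x+\mu y)-p}\leq\norm{x-p}+\mu\norm{y-v}\qquad(x,y\in X,\ \mu>0).
\end{equation}
For a sequence $(x_n)$ satisfying \eqref{eq:alg}, we write
\[
y_n:=T_{\lambda_n}x_n,\qquad v_n:=y_n+\frac{x_n-x_{n+1}}{\mu_n},\qquad r_n:=\frac{\norm{x_n-x_{n+1}}}{\mu_n},\qquad\sigma_n:=\sum_{l\geq n}\mu_l.
\]
By the definition of the resolvent,
\begin{equation}\label{eq:graph}
v_n\in Sx_{n+1}\qquad\text{and}\qquad\norm{v_n-y_n}=r_n.
\end{equation}
The following lemma is the key step.

\begin{lemma}\label{lem:tail}
Suppose that $r_m\leq1$ and that $\norm{y_n}\leq M$ for all $n\geq m$. Then
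\[
\norm{x_i-x_j}\leq2(2M+1)\sigma_m\qquad\text{for all }i,j\geq m.
\]
\end{lemma}
\begin{proof}
By \eqref{eq:graph}, $v_m\in Sx_{m+1}$ and $\norm{v_m}\leq M+1$. Hence \eqref{eq:res} with $p=x_{m+1}$ and $v=v_m$ gives
\[
\norm{x_{n+1}-x_{m+1}}\leq\norm{x_n-x_{m+1}}+(2M+1)\mu_n\qquad(n\geq m+1).
\]
Summing, we get $\norm{x_i-x_{m+1}}\leq(2M+1)\sigma_m$ for $i\geq m+1$. This also holds for $i=m$, since $\norm{x_m-x_{m+1}}\leq\mu_m$. Now use the triangle inequality.
\end{proof}

To state the main theorem, we need the notion of continuity used in \cite{Pis2023}.

\begin{definition}[\cite{KP2020,Pis2023}]
For $U,V\subseteq X$, the predicate $H^*[U,V,\varepsilon]$ says that for each $u\in U$ there is a $v\in V$ with $\norm{u-v}\leq\varepsilon$. A function $\varpi:\N\to\N$ is a \emph{modulus of uniform continuity for $T$ w.r.t.\ $H^*$} if
\[
\norm{x-x'}\leq\frac1{\varpi(k)+1}\quad\text{implies}\quad H^*\left[Tx,Tx',\frac1{k+1}\right]
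\]
for all $k\in\N$ and $x,x'\in\dom T$.\footnote{In \cite{Pis2023} this is required for all $x,x'\in X$, which is a stronger assumption.}
\end{definition}

For the rest of this section we make the following assumptions, all taken from \cite[Theorem 2.12]{Pis2023}.
\begin{enumerate}[label=(A\arabic*)]
\item $\dom S\subseteq\dom T$ and $L\geq\operatorname{diam}\{x_n\mid n\in\N\}$. On $X_0:=\overline B(x_0;L)\cap\overline{\dom S}$, the map $T^\circ$ is defined and bounded in norm by an integer $M\geq1$.
\item $\varpi$ is a modulus of uniform continuity for $T$ w.r.t.\ $H^*$.
\item $A\geq\sum_n\mu_n/\lambda_n$, and $C\geq1$ satisfies $\mu_n\leq C$ for all $n$.
\item $\theta,\xi:\N\to\N$ satisfy $\lambda_n\leq\frac1{k+1}$ and $\sigma_{\xi(k)}\leq\frac1{k+1}$ for all $k$ and all $n\geq\theta(k)$.
\item $\phi:\N^2\to\N$ is such that for all $k,n$ there is an $m\in[n;\phi(k,n)]$ with $r_m<\frac1{k+1}$.
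\end{enumerate}
As in \cite{Pis2023}, we regard $(x_n)$ as a sequence in $X_0$. This is automatic for $n\geq1$, and Remark \ref{rem:start} covers starting points outside $X_0$. By \eqref{eq:yosida} and (A1), we then have $\norm{y_n}\leq M$ for all $n$.

\begin{definition}[\cite{Pis2023}]
The set $\Gamma_k$ of approximate solutions consists of those $x\in X_0$ for which some $y\in X$ satisfies
\begin{enumerate}[(a)]
\item $\big|\norm y-\norm{T^\circ x}\big|\leq\frac1{k+1}$,
\item $H^*\big[\{y\},Tx,\frac1{k+1}\big]$,
\item $\norm{x-J^S_{\mu_l}(x+\mu_ly)}\leq\frac1{k+1}$ for all $l\leq k$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:approx}
Let $k,m\in\N$ and $\varepsilon:=\frac1{2k+2}$. Suppose that $Cr_m\leq\varepsilon$ and $H^*[\{y_m\},Tx_m,\varepsilon]$. Then $\Gamma_k$ contains every $x\in X_0$ with
\[
\norm{x-x_m}\leq\frac1{\varpi(2k+1)+1}\qquad\text{and}\qquad\norm{x-x_{m+1}}\leq\frac1{4k+4}.
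\]
\end{lemma}
\begin{proof}
We check (a)--(c) for $y=y_m$. By (A2), both $H^*[Tx_m,Tx,\varepsilon]$ and $H^*[Tx,Tx_m,\varepsilon]$ hold. The first, together with $H^*[\{y_m\},Tx_m,\varepsilon]$, yields a $z\in Tx$ with $\norm{y_m-z}\leq2\varepsilon$, which is (b). The second, applied to $T^\circ x$, yields $\norm{T^\circ x_m}\leq\norm{T^\circ x}+\varepsilon$. With \eqref{eq:yosida}, we get
\[
\norm{T^\circ x}-2\varepsilon\leq\norm z-2\varepsilon\leq\norm{y_m}\leq\norm{T^\circ x_m}\leq\norm{T^\circ x}+\varepsilon,
\]
which gives (a). Finally, \eqref{eq:res} with $p=x_{m+1}$ and $v=v_m$ gives (c), since for every $l$
\[
\norm{x-J^S_{\mu_l}(x+\mu_ly_m)}\leq2\norm{x-x_{m+1}}+\mu_lr_m\leq2\varepsilon.\qedhere
\]
\end{proof}

We now recall the bounds of \cite{Pis2023}, suppressing the fixed data from the notation. Put
\begin{align*}
\Phi(k,n)&:=\phi\big(\ceil{2C(k+1)}-1,\ \max\{\theta(M\varpi(k)+M-1),n\}\big),\\
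\tilde\xi(n)&:=\xi\big(\ceil{(2M+1)e^A(n+1)}-1\big),\\
\chi(r,n,m)&:=\max\{n+m-1,\ceil{(r+1)me^A}\}.
\end{align*}
For $d=\dim X<\infty$, $k\in\N$ and $g:\N\to\N$, let $P:=\ceil{2\ceil{8e^A(k+1)}\sqrt dL}^d+1$ and $\Psi(k,g,\chi):=\Psi_0(P)$, where
\begin{equation}\label{eq:rec}
\Psi_0(0):=0,\qquad\Psi_0(n+1):=\Phi\Big(\max_{i\leq\Psi_0(n)}\chi(i,g(i),8k+7),\ \tilde\xi(8k+7)\Big).
\end{equation}
The second bound is $\Psi'(k,g,\chi):=\Psi(k_0,g,\chi_k)$, where $\chi_k:=\max\{2k+1,\chi\}$ and
\[
k_0:=\max\left\{k,\ceil*{\frac{\omega(k)-1}2}\right\},\qquad\omega(k):=\max\{\varpi(2k+1),\,4k+3,\,\varpi(4M(k+1)^2-1)\}.
\]

\begin{theorem}\label{thm:main}
Assume \textup{(A1)--(A5)} and $\dim X<\infty$. Then $(x_n)$ is Cauchy, and for all $k\in\N$ and $g:\N\to\N$:
\begin{enumerate}
\item $\norm{x_i-x_j}\leq\frac1{k+1}$ for all $i,j\geq\Psi(k,g,\chi)$;
\item $\norm{x_i-x_j}\leq\frac1{k+1}$ and $x_i\in\Gamma_k$ for all $i,j\geq\Psi'(k,g,\chi)$.
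\end{enumerate}
In particular, these conclusions hold on $[N;N+g(N)]$ for some $N\leq\Psi(k,g,\chi)$ and some $N\leq\Psi'(k,g,\chi)$, respectively, which is the assertion of \cite[Theorem 2.12]{Pis2023}.
\end{theorem}
\begin{proof}
Let $a,b\in\N$. By (A5) there is an $m\leq\Phi(a,\tilde\xi(b))$ with $r_m<\frac1{2C(a+1)}$, $m\geq\theta(M\varpi(a)+M-1)$ and $m\geq\tilde\xi(b)$. With (A4), we obtain
\begin{equation}\label{eq:index}
Cr_m\leq\frac1{a+1},\qquad M\lambda_m\leq\frac1{\varpi(a)+1},\qquad(2M+1)e^A\sigma_m\leq\frac1{b+1}.
\end{equation}
In particular $r_m\leq1$, so Lemma \ref{lem:tail} gives
\begin{equation}\label{eq:diam}
\norm{x_i-x_j}\leq\frac2{b+1}\qquad\text{for all }i,j\geq m,\text{ and hence for all }i,j\geq\Phi(a,\tilde\xi(b)).
\end{equation}

(1) Since $P\geq1$, the last step of \eqref{eq:rec} shows that $\Psi(k,g,\chi)=\Phi(a,\tilde\xi(b))$ for $b=8k+7$ and some $a$. So \eqref{eq:diam} gives the claim, and $(x_n)$ is Cauchy.

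(2) In the same way, $\Psi'(k,g,\chi)=\Phi(a,\tilde\xi(b))$, where $b=8k_0+7$ and $a$ is a value of $\chi_k$, so that $a\geq2k+1$. Take $m$ as above. As $2(k_0+1)\geq\omega(k)+1$, \eqref{eq:diam} gives
\[
\norm{x_i-x_j}\leq\frac1{\omega(k)+1}\leq\min\left\{\frac1{\varpi(2k+1)+1},\frac1{4k+4}\right\}\qquad(i,j\geq m).
\]
By \eqref{eq:yosida} and \eqref{eq:index}, we have $y_m\in T(x_m-\lambda_my_m)$ and $\norm{\lambda_my_m}\leq\frac1{\varpi(a)+1}$. Thus $H^*[\{y_m\},Tx_m,\frac1{a+1}]$ holds by (A2). Since also $Cr_m\leq\frac1{a+1}\leq\frac1{2k+2}$, Lemma \ref{lem:approx} shows that $x_i\in\Gamma_k$ for all $i\geq m$.
\end{proof}

The proof uses neither the value of $P$ nor the form of $\chi$. In a Hilbert space of any dimension, it therefore gives (1) and (2) with $\Psi$ and $\Psi'$ replaced by
\[
\Phi\big(0,\tilde\xi(8k+7)\big)\qquad\text{and}\qquad\Phi\big(2k+1,\tilde\xi(8k_0+7)\big).
\]

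\begin{remark}[Arbitrary starting points]\label{rem:start}
Suppose that $x_0\notin X_0$. The proof of Theorem \ref{thm:main} is unaffected unless the selected index is $m=0$. In that case put $y:=T_{\lambda_0}x_1$, so that $\norm y\leq\norm{T^\circ x_1}\leq M$. As $T_\lambda$ is $\lambda^{-1}$-Lipschitz \cite[Corollary 23.11]{BC2017}, we have
\[
\norm{y-v_0}\leq(1+\mu_0/\lambda_0)r_0\leq e^A.
\]
With $\norm{v_0}\leq M+e^A$, the proof of Lemma \ref{lem:tail} bounds all distances $\norm{x_i-x_j}$ by $2(2M+e^A)\sigma_0$. By \eqref{eq:index}, the estimate \eqref{eq:diam} therefore remains true.

In part (2), $H^*[\{y\},Tx_1,\frac1{a+1}]$ follows as before, and $\mu_l\norm{y-v_0}\leq e^A\sigma_0\leq\frac1{b+1}\leq\frac1{2k+2}$ for all $l$. So the proof of Lemma \ref{lem:approx} applies with $(x_1,y)$ in place of $(x_m,y_m)$, still with $p=x_1$ and $v=v_0$, and gives $x_i\in\Gamma_k$ for all $i\geq1$.

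Hence every conclusion of Theorem \ref{thm:main} persists except $x_0\in\Gamma_k$. That conclusion arises only when $\Psi'=0$, and it presupposes $x_0\in X_0$ because $\Gamma_k\subseteq X_0$.
\end{remark}

\section{Rates of convergence without moduli of regularity}\label{sec:rates}
\subsection{A general rate of convergence}
In the notation of Section \ref{sec:meta}, each Cauchy modulus in \cite[Theorem 3.6]{Pis2023} has the form
\[
\varepsilon\mapsto\Phi\big(a(\varepsilon),\tilde\xi(\ceil{4/\varepsilon})\big),
\]
and the modulus of regularity enters only through $a(\varepsilon)$. By \eqref{eq:diam}, we have $\norm{x_i-x_j}<\varepsilon$ from this index on, whatever $a(\varepsilon)\in\N$ is. So that theorem follows as well, and its regularity hypothesis is not needed. Applying Lemma \ref{lem:tail} directly, we can also dispense with the continuity of $T$.

\begin{theorem}\label{thm:rate}
Let $T,S$ be maximally monotone on a real Hilbert space and let $(x_n)$ satisfy \eqref{eq:alg}. Suppose that $\norm{T_{\lambda_n}x_n}\leq M\in\N$ for all $n$, and let $\xi$ and $\phi$ be as in \textup{(A4)} and \textup{(A5)}. Then $(x_n)$ converges strongly to a point $x^*$, and
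\[
\forall k\in\N\ \forall i\geq\phi\big(0,\xi((4M+2)(k+1)-1)\big)\left(\norm{x_i-x^*}\leq\frac1{k+1}\right).
\]
If $\lambda_n\to0$, then $x^*\in\Gamma$.
\end{theorem}
\begin{proof}
There is an $m$, no larger than the stated bound, with $r_m<1$ and $(4M+2)\sigma_m\leq\frac1{k+1}$. By Lemma \ref{lem:tail}, $\norm{x_i-x_j}\leq\frac1{k+1}$ for all $i,j\geq m$. So $(x_n)$ is Cauchy, and letting $j\to\infty$ gives the rate.

Now let $\lambda_n\to0$. Choose a subsequence along which $r_n\to0$ and the bounded sequence $(y_n)$ converges weakly to some $y$. Along it, $v_n$ also converges weakly to $y$. We have $v_n\in Sx_{n+1}$ and $y_n\in T(x_n-\lambda_ny_n)$, and both $x_{n+1}$ and $x_n-\lambda_ny_n$ converge strongly to $x^*$. The graph of a maximally monotone operator is sequentially closed under strong convergence in the first variable and weak convergence in the second \cite[Proposition 3]{PS2010}. Hence $y\in Sx^*\cap Tx^*$.
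\end{proof}

\subsection{An application to Moudafi's theorem}
It was noted in \cite{Pis2023} that, in the setting considered there, a limit inferior suffices in the last hypothesis of Theorem \ref{thm:moudafi} and that boundedness of $(x_n)$ can replace $\Gamma\neq\emptyset$. Theorem \ref{thm:rate} gives more.

\begin{corollary}
Theorem \ref{thm:moudafi} holds with strong convergence in every real Hilbert space. The hypothesis $\Gamma\neq\emptyset$ may be omitted, and $r_n\to0$ may be weakened to $\liminf_nr_n=0$.
\end{corollary}
\begin{proof}
Put $A:=\sum_n\mu_n/\lambda_n$. Since $(\lambda_n)$ is bounded, $\sigma_0<\infty$. So functions $\xi$ and $\phi$ as in Theorem \ref{thm:rate} exist, and it remains to bound $(y_n)$. For this we use Moudafi's estimate (cf.\ \cite[Lemma 2.7]{Pis2023}) at an arbitrary pair $p,v$ with $v\in Sp$. By \eqref{eq:yosida} and the Lipschitz continuity of $T_{\lambda_n}$, we have $\norm{y_n}\leq\norm{T^\circ p}+\norm{x_n-p}/\lambda_n$. Then \eqref{eq:res} gives
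\[
\norm{x_{n+1}-p}\leq\left(1+\frac{\mu_n}{\lambda_n}\right)\norm{x_n-p}+\mu_n(\norm{T^\circ p}+\norm v).
\]
Iterating, we get $\norm{x_n-p}\leq e^A\big(\norm{x_0-p}+\sigma_0(\norm{T^\circ p}+\norm v)\big)$ for all $n$. As $T$ is bounded on bounded sets and $\norm{y_n}\leq\norm{T^\circ x_n}$ for $n\geq1$, the sequence $(y_n)$ is bounded.
\end{proof}

\end{document}
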